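# CONFORMAL VARIABLE FIXING VIA THE SMALLEST LEAVE-ONE-OUT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a shorter proof of the near-optimality guarantee for conformal variable fixing in mixed-integer optimization. We leave out each instance in turn, calibrate on the others, and take the smallest of the resulting thresholds. Enough instances succeed at this threshold because it is a calibrated threshold. They also succeed at their own thresholds because it is the smallest one. Taking expectations finishes the proof. The argument never ranks the test score, breaks ties, or compares quantiles of different samples. It gives the original bound under the original assumptions, with or without repeated solves. We also prove the accompanying NP-hardness theorem by a direct reduction from satisfiability.

Keywords: Conformal prediction; variable fixing; leave-one-out arguments; mixed-integer optimization.

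## 1 INTRODUCTION

A mixed-integer program is often easier to solve once most of its binary variables are fixed. When similar programs are solved many times, a learned model can propose the values, but one wrong value may cut off every good solution. Anonymous (2027) fix only the predictions whose confidence exceeds a threshold, and choose that threshold on $c$ calibration instances. Their main result, Theorem 2.2, says that a new instance keeps an $\epsilon$-optimal solution with probability at least $1-\alpha$.

This is a split-conformal guarantee (Papadopoulos et al., 2002; Vovk et al., 2005), and several short proofs are available. One approach, taken by Anonymous (2027), ranks the test score among all $c+1$ scores with random tie-breaking. Another constructs a second threshold from all $c+1$ instances and compares it with the calibrated one (Tibshirani et al., 2019; Angelopoulos et al., 2024). The closest argument to ours is the leave-one-out version of this comparison by Angelopoulos (2026). Appendix A discusses further related work.

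Both approaches need a step that relates a rank or quantile of $c+1$ scores to a quantile of $c$ scores. We show that this step can be dropped. Suppose calibration always makes at least $l$ of its input instances succeed, and let $\delta_j$ be the threshold calibrated without instance $\theta_j$. Since raising the threshold preserves success,

$$\#\{j \mid \theta_j \text{ succeeds at } \delta_j\}\;\ge\;\#\{j \mid \theta_j \text{ succeeds at } \min\nolimits_k\delta_k\}\;\ge\; l. \tag{1}$$

The expectation of the left side is $c+1$ times the probability we want to bound.

### 1.1 Contributions

The three theorems and the corollary below are due to Anonymous (2027), and we keep their numbering. What we contribute is the proofs.

- *A shorter coverage proof.* We derive the main theorem from (1), without invoking any result on conformal prediction.
- *Repeated solves.* The same inequality gives the guarantee for the procedure that relaxes the fixings until it finds a feasible point.
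- *A shorter hardness proof.* We replace a padded reduction from set cover by a reduction with one inequality per clause of a Boolean formula.

## 2 GUARANTEES FOR CONFORMAL VARIABLE FIXING

This section recalls the model and states the results. Complete proofs are in Appendix B.

### 2.1 Parametric mixed-integer programs

An instance $\theta\in\Theta$ has an objective $f_\theta$ and a nonempty feasible set $X(\theta)\subseteq\{0,1\}^I\times\mathbf R^{n-I}$. We assume that $z^\star(\theta)=\min_{x\in X(\theta)}f_\theta(x)$ is attained. For $\epsilon\ge0$, the $\epsilon$-optimal solutions form the nonempty set

$$X^\star_\epsilon(\theta)=\{x\in X(\theta)\mid f_\theta(x)\le z^\star(\theta)+\epsilon(|z^\star(\theta)|+1)\}.$$

Instances are drawn from a distribution $\mathbf Q$ on $\Theta$. As in the original statements, all scores, calibration rules, and events are understood to be measurable.

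### 2.2 Integer strategies

A *strategy* is a vector $s\in\{0,1,?\}^I$, in which $?$ marks a variable that is not fixed.

**Definition 2.1** (Covering). A set $S$ of strategies *$\epsilon$-covers* instances $\theta_1,\dots,\theta_d$ if, for each $j$, some $s\in S$ and $x\in X^\star_\epsilon(\theta_j)$ satisfy $x_i=s_i$ whenever $s_i\ne{?}$. Let $\epsilon^-(S)$ be the infimum of the $\epsilon\ge0$ for which this holds, and let $|S|_?$ be the largest number of entries $?$ in a member of $S$.

Finding a small cover with few free variables is hard. This result is independent of the main theorem, and we prove it in Appendix B.5.

**Theorem 2.1.** *Fix rationals $\alpha_1,\alpha_3>0$ and $\alpha_2\ge0$. Given instances $\theta_1,\dots,\theta_d$, it is NP-hard to minimize $\alpha_1|S|+\alpha_2\epsilon^-(S)+\alpha_3|S|_?$ over their $\epsilon$-covers $S$.*

### 2.3 Conformal calibration and guarantees

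Fix a predictor $h:\Theta\to[0,1]^I$. If $h$ was trained on independent random data, we condition on it throughout. A threshold $\delta\in[0,1/2]$ gives the restricted feasible set

$$R(\theta,\delta)=\left\{x\in X(\theta)\;\middle|\;\begin{array}{l}x_i=0\text{ whenever }h_i(\theta)<1/2-\delta,\\ x_i=1\text{ whenever }h_i(\theta)>1/2+\delta\end{array}\right\}.$$

In the notation of Anonymous (2027), this is $X(\theta)\cap\lceil h(\theta)\rfloor_\delta$. Checking the cases $x_i=0$ and $x_i=1$ shows that

$$R(\theta,\delta)=\{x\in X(\theta)\mid |x_i-h_i(\theta)|\le 1/2+\delta,\ \ i=1,\dots,I\}. \tag{2}$$

Thus $R(\theta,\delta)$ grows with $\delta$ and equals $X(\theta)$ at $\delta=1/2$. The *nonconformity score* is

$$\phi(\theta)=\min\{\delta\in[0,1/2]\mid R(\theta,\delta)\cap X^\star_\epsilon(\theta)\ne\emptyset\}. \tag{3}$$

The minimum exists because, by (2), the set in (3) is a nonempty finite union of closed intervals, one for each binary part of an $\epsilon$-optimal solution.

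Our argument uses only two properties of this construction. We isolate them in the following lemma, proved in Appendix B.1.

**Lemma 2.1.** *Let $T\subseteq\mathbf R$, let "$\theta$ succeeds at $t$" be a relation on $\Theta\times T$, and let $A:\Theta^c\to T$ be a calibration rule. Assume the following.*

- *(M) An instance that succeeds at $t$ succeeds at every larger $t'\in T$.*
- *(C) For every list $D\in\Theta^c$, at least $l$ entries of $D$ succeed at $A(D)$.*

*If $\theta_1,\dots,\theta_{c+1}$ are i.i.d., or only exchangeable, then $\theta_{c+1}$ succeeds at $A(\theta_1,\dots,\theta_c)$ with probability at least $l/(c+1)$.*

The main theorem is a special case, as we check in Appendix B.2.

**Theorem 2.2.** *Let $\theta_1,\dots,\theta_{c+1}$ be i.i.d. with law $\mathbf Q$ and independent of $h$. For $\alpha\in[1/(c+1),1)$, put $l=\lceil(1-\alpha)(c+1)\rceil\in\{1,\dots,c\}$. Let $\delta$ be the $l$th smallest of $\phi(\theta_1),\dots,\phi(\theta_c)$, counted with multiplicity. Then*

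$$\mathbf P\big(R(\theta_{c+1},\delta)\cap X^\star_\epsilon(\theta_{c+1})\ne\emptyset\big)\ge1-\alpha.$$

The probability is over all $c+1$ instances, and the scores may have ties. Corollary 2.2.1 of Anonymous (2027) is the same statement, phrased for the algorithm that computes $\delta$.

### 2.4 Ensuring feasibility

The set $R(\theta,\delta)$ can be empty, so Anonymous (2027) also give a repeated-solve procedure. Fix a finite schedule $G\subseteq[0,1/2]$ containing $1/2$, independently of the calibration and test instances. From a starting threshold $t\in G$, the procedure advances to

$$\tau(\theta,t)=\min\{\delta\in G\mid\delta\ge t,\ R(\theta,\delta)\ne\emptyset\} \tag{4}$$

and returns any minimizer $\hat x_{\rm rep}(\theta,t)$ of $f_\theta$ over $R(\theta,\tau(\theta,t))$. We keep their assumption that every feasible restricted problem attains its minimum. The next theorem is proved in Appendix B.3.

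**Theorem 2.3.** *For every $t\in G$, the procedure returns a point of $X(\theta)$. If $0\le\delta\le\delta'\le1/2$ and $R(\theta,\delta)\neq\emptyset$, then $R(\theta,\delta')\ne\emptyset$ and $\min_{R(\theta,\delta')}f_\theta\le\min_{R(\theta,\delta)}f_\theta$.*

The starting threshold is calibrated with the *retry-aware score*

$$\psi(\theta)=\min\{t\in G\mid\hat x_{\rm rep}(\theta,t)\in X^\star_\epsilon(\theta)\}.$$

This finite set contains $1/2$ and does not depend on which minimizers are returned. Appendix B.4 proves the resulting guarantee.

**Corollary 2.3.1.** *With the sample, $\alpha$, and $l$ of Theorem 2.2, let $t^\star$ be the $l$th smallest of $\psi(\theta_1),\dots,\psi(\theta_c)$. Then $\hat x_{\rm rep}(\theta_{c+1},t^\star)$ is always feasible, and it is $\epsilon$-optimal with probability at least $1-\alpha$.*

## 3 COMPARISON WITH EARLIER PROOFS

**Coverage.** When applied to Theorem 2.2, every proof in Table 1 uses monotonicity in the threshold and the symmetry of the sample. The table lists what each needs in addition.

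Table 1: Proofs of the coverage bound. "Pooled" refers to all $c+1$ instances.

| Proof | Auxiliary object | Facts to establish about it |
|---|---|---|
| Anonymous (2027) | Pooled rank of the test score, with random tie-breaking | It is uniform, and it exceeds $l$ on failure. |
| Tibshirani et al. (2019), Lemma 1 | Pooled quantile | It covers $l$ scores. The test score exceeds it exactly when it exceeds the calibrated quantile. |
| Angelopoulos et al. (2024), Theorem 1; Angelopoulos (2026), Section 1.1 | Least threshold meeting a pooled risk constraint | It meets the constraint. The calibrated threshold also meets it, and so is at least as large. |
| Direct counting (folklore) | Sorted list of pooled scores | Deleting any of the first $l$ entries moves entry $l+1$ into position $l$. |
| This paper | $\min_k\delta_k$ | It is one of the $\delta_j$, and none is smaller. |

The facts in the last row are the definition of a minimum. The only property of order statistics that we use is that at least $l$ entries of a list are no larger than its $l$th smallest entry. In particular, we never examine how a threshold changes when an instance is added or removed. No such step can be implicit in Lemma 2.1, where the rule $A$ need not be a quantile or even a symmetric function.

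The earlier proofs are already short, so the saving is modest: one construction and the comparison that goes with it. The arguments are also closely related. For the rule in Theorem 2.2, $\min_k\delta_k$ equals the $l$th smallest pooled score, although our proof does not use this identity.

**Hardness.** The original reduction copies every variable a number of times that depends on $\alpha_1/\alpha_3$. It then uses a distance bound to replace partial assignments by complete ones. Our reduction asks whether a single complete assignment covers every instance. It needs neither copies nor a replacement step, and the instances do not depend on the weights.

## 4 CONCLUSION

The guarantee for conformal variable fixing rests on two facts: raising the threshold preserves success, and calibration makes $l$ of its own instances succeed. Applying both at the smallest leave-one-out threshold gives the bound $l/(c+1)$, for a single solve and for repeated solves.

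## A RELATED LITERATURE

**Conformal prediction.** The bound in Lemma 2.1 is the classical split-conformal bound, and we claim no novelty for it. Gupta et al. (2022) formulate calibration through nested sets, and Angelopoulos et al. (2024) formulate it through monotone losses. Our property (M) is their monotonicity assumption for a zero-one loss. Identity (2) rewrites the linear constraints with which Anonymous (2027) compute their score. Earlier, Clarke & Stellato (2026) used conformal calibration to decide when a mixed-integer solver should stop.

**Leave-one-out arguments.** Averaging over the choice of held-out instance is standard in conformal prediction (Vovk et al., 2005) and scenario optimization (Calafiore & Campi, 2005). Calafiore (2026) connects the two through rules that are stable under deleting a sample. Bai & Ramdas (2026, Lemma 3.1) characterize valid symmetric calibration rules by their total leave-one-out loss.

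Angelopoulos (2026, Proposition 1) shows that all leave-one-out thresholds lie above a common reference threshold and then applies monotonicity. Our proof follows that outline. The difference is that we take the reference to be the minimum of those thresholds, so it needs no separate analysis. We do not know of an earlier proof that makes this choice, though an observation this short may be folklore.

## B PROOFS

### B.1 Lemma 2.1

*Proof.* For $j=1,\dots,c+1$, let $\delta_j$ be the output of $A$ on the sample with entry $j$ deleted. Let $E_j$ be the event that $\theta_j$ succeeds at $\delta_j$. These events are equally likely, since moving entry $j$ to the end does not change the law of the sample.

By (C), at least $l$ of the $\theta_j$ succeed at the smallest of $\delta_1,\dots,\delta_{c+1}$. By (M), each of them also succeeds at its own $\delta_j$. Hence $\sum_j\mathbf 1[E_j]\ge l$ for every sample, and taking expectations gives $(c+1)\mathbf P(E_{c+1})\ge l$. ■

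### B.2 Theorem 2.2

*Proof.* Say that $\theta$ succeeds at $t\in[0,1/2]$ if $R(\theta,t)$ meets $X^\star_\epsilon(\theta)$, and let $A$ return the $l$th smallest score of its inputs. Property (M) holds because $R(\theta,t)$ grows with $t$. Property (C) follows because every instance succeeds at its own score and at least $l$ input scores are at most $A(D)$. Lemma 2.1 gives probability at least $l/(c+1)\ge1-\alpha$. ■

### B.3 Theorem 2.3

We include the original argument for completeness.

*Proof.* Since $R(\theta,1/2)=X(\theta)\neq\emptyset$, the finite set in (4) is nonempty. The procedure therefore returns a point of $R(\theta,\tau(\theta,t))\subseteq X(\theta)$. The other claims follow from $R(\theta,\delta)\subseteq R(\theta,\delta')$. ■

### B.4 Corollary 2.3.1

*Proof.* Feasibility is part of Theorem 2.3. Say that $\theta$ succeeds at $t\in G$ if $\hat x_{\rm rep}(\theta,t)\in X^\star_\epsilon(\theta)$. Raising $t$ shrinks the set in (4), so $\tau(\theta,t)$ cannot decrease. By Theorem 2.3, the returned objective value cannot increase, which gives (M).

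Let $A$ return the $l$th smallest value of $\psi$ on its inputs. Every $\theta$ succeeds at $\psi(\theta)$, so (C) follows as in Appendix B.2. Lemma 2.1 gives probability at least $l/(c+1)\ge1-\alpha$. ■

### B.5 Theorem 2.1

*Proof.* Deciding whether a conjunction of $d\ge1$ nonempty clauses in Boolean variables $x_1,\dots,x_I$ is satisfiable is NP-complete (Karp, 1972). Let $P_j$ and $N_j$ index the unnegated and negated variables in clause $j$. In polynomial time, construct the instances $\theta_1,\dots,\theta_d$, where $\theta_j$ is

$$\begin{array}{ll}\text{minimize}&0\\ \text{subject to}&\sum_{i\in P_j}x_i+\sum_{i\in N_j}(1-x_i)\ge1,\quad x\in\{0,1\}^I.\end{array}$$

For every $\epsilon\ge0$, the set $X^\star_\epsilon(\theta_j)$ is the nonempty set of assignments satisfying clause $j$. The covers therefore do not depend on $\epsilon$, and each has $\epsilon^-(S)=0$. At least one cover exists, namely $\{(?,\dots,?)\}$.

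Every cover is nonempty, so its cost is $\alpha_1|S|+\alpha_3|S|_?\ge\alpha_1$. Equality holds exactly when $S=\{s\}$ with $s\in\{0,1\}^I$. Such a singleton is a cover exactly when $s$ satisfies every clause. Thus the minimum cost is $\alpha_1$ if and only if the formula is satisfiable. ■
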